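# Dissimilar Solutions of Linear Programs under Polyhedral Norms: A log log m Approximation That Is Optimal under Gap-ETH

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the problem of finding $m$ good solutions of a convex piecewise linear program in $\mathbb R^n$ which are pairwise far apart. The dimension is part of the input, the norm is polyhedral and given by its facets, and polynomial time means polynomial in $m$ and the input length. We show that the problem can be solved in polynomial time if the required distance is relaxed by a factor $O(\log\log m)$. Under the Gap Exponential Time Hypothesis (Gap-ETH) no factor $o(\log\log m)$ is possible, even for the $l_\infty$ norm. The same two bounds hold for optimization outside $m$ forbidden balls, and for the dispersion, center and obnoxious facility problems on a polytope. For methods which access a convex feasible set only by solving convex programs over it, the lower bound needs no complexity assumption.

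**Key words:** Reverse convex constraints, Forbidden regions, Diverse solutions, Dispersion, Hardness of approximation

## 1. Introduction

A decision maker often wants several good solutions which differ substantially from each other. This requirement has a long history in planning [4]; see [10] for a survey and [12] for approximation algorithms in combinatorial settings. A lower bound on a distance is a reverse convex constraint, so even for a linear program the requirement leads to global optimization.

Nickel and Schöbel [19] minimize a convex piecewise linear function outside a forbidden region by geometric arguments. As an application they generate dissimilar solutions one at a time, forbidding a ball around each solution already found. Their treatment of unions of balls is planar, and they observe that pure enumeration of candidates is unsuitable in higher dimensions. For $m$ polyhedral balls in $\mathbb R^n$, the direct methods are indeed exponential either in $m$ (choose one facet per ball) or in $n$ (inspect the arrangement of all facets).

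If the feasible solutions form an explicitly listed finite set, greedy selection has the guarantee 2 [13, 21]. Continuous dispersion has been studied in the plane [2], and nets of convex bodies can be constructed with an overhead exponential in $n$ [6]. For the Euclidean norm a single forbidden ball already gives an NP-hard problem [3]. For a polyhedral norm given by its facets a single ball is easy, so all the difficulty comes from the number of balls. We determine the order of the best polynomial-time guarantee in this case, assuming Gap-ETH. We are not aware of an earlier result of this kind.

The closest earlier work concerns data structures. Indyk [15] obtained an approximation factor doubly logarithmic in the dimension for nearest neighbor search in $l_\infty$, and our algorithm adapts his splitting rule. Andoni, Croitoru and Pătraşcu [1] proved his bound optimal for decision trees. Our main contribution is the lower bound for optimization. It shares the doubly exponential scales of [1, 15], but needs a different object: a *convex* set, described by a short linear program, which fits into few small cubes although this is hard to verify.

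### 1.1. THE MODEL

Let $P\subseteq\mathbb R^n$ be a nonempty polyhedron given by inequalities. Let $f$ be a maximum of finitely many affine functions which is bounded below on $P$. Distances are measured by a norm
$$\|x\|=\max_{a\in\Phi}a\cdot x,\qquad \Phi=-\Phi,\quad |\Phi|=N,$$
where $\Phi$ is listed in the input. All data are rational. For a finite set $S$ put $\operatorname{dist}(x,S)=\min_{z\in S}\|x-z\|$. Let $m\ge2$, and let $\sigma$ be $m$ plus the input length. We write $\log$ for the logarithm to base 2.

We say what it means to solve five problems with *factor* $\beta\ge1$. The first two are those of [19], with $r>0$ given.

**(ROL)** Given $S$ with $1\le |S|\le m$, find $x\in P$ with $\operatorname{dist}(x,S)\ge r$ such that $f(x)\le f(y)$ for all $y\in P$ with $\operatorname{dist}(y,S)\ge\beta r$. Failure may be reported only if there is no such $y$.

**(RANK)** Find $x^1,\dots,x^{m'}\in P$, $m'\le m$, with pairwise distances at least $r$ and the following property. Whenever $y^1,\dots,y^k\in P$, $k\le m$, have pairwise distances at least $\beta r$, then $k\le m'$ and $f(x^k)\le\max_l f(y^l)$.

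In the other three problems $P$ is bounded, and $\beta$ is the usual approximation ratio.

**(DIS)** Find $m$ points of $P$ whose smallest pairwise distance is as large as possible.

**(CEN)** Find at most $m$ centers and a radius, as small as possible, such that the corresponding balls cover $P$.

**(OBN)** Given $S$ with $1\le|S|\le m$, maximize $\operatorname{dist}(x,S)$ over $x\in P$.

For every fixed integer $p\ge2$ we solve all five problems in time $m^p\sigma^{O(1)}$ with factor
$$16\,\frac{\log\log m}{\log p}+20 .$$
Under Gap-ETH there is a constant $c>0$ such that time $O(\sigma^p)$ does not suffice for the factor $c\log\log m/\log p$. Thus, under this hypothesis, both the order of the factor and its dependence on the running time are optimal.

Section 2 replaces the complement of a union of balls by few convex sets, and Section 3 derives the algorithms. Section 4 contains the geometric construction behind the lower bounds and its unconditional consequences. Section 5 realizes this construction by an explicit linear program. Section 6 lists some open questions.

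## 2. The concept of free covers

We first recall why some relaxation of the distance is needed.

EXAMPLE 1. Let $P=[-1,1]^n$ with the $l_\infty$ norm. Represent each clause of a formula by a point $z\in S$, where $z_j=-1$ if variable $j$ occurs positively, $z_j=1$ if it occurs negatively, and $z_j=0$ otherwise. For $x\in P$ we have $\|x-z\|>1$ only if the signs of $x$ satisfy the clause. Hence the value of (OBN) is 2 for a satisfiable formula and at most 1 otherwise. The exact problem is therefore NP-hard.

DEFINITION 1. A finite family $\mathcal Q$ of convex sets is an *$\alpha$-free cover* for $(S,r)$ if

1. $\operatorname{dist}(x,S)\ge r$ for all $x\in Q\in\mathcal Q$, and
2. every $y\in\mathbb R^n$ with $\operatorname{dist}(y,S)\ge\alpha r$ lies in a member of $\mathcal Q$.

For an integer $p\ge2$ put
$$\nu=\min\{m,N\},\qquad d=\lfloor\log_p\log\nu\rfloor+1,\qquad \alpha=4d+1. \tag{1}$$
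Then $2^{-p^d}<1/\nu$. The case distinction in the next proof is Indyk's [15].

THEOREM 1. *Let $|S|\le m$ and $r>0$, and let $\alpha$ be given by (1). There is an $\alpha$-free cover for $(S,r)$ consisting of at most $Nm^p$ polyhedra. Each is given by at most $m$ inequalities with normals in $\Phi$. The cover can be computed in time $m^p(p\sigma)^{O(1)}$.*

*Proof.* By scaling we may take $r=1$. Keeping $d$ fixed, we construct a cover $\mathcal Q(S)$ by induction on $s=|S|$, with $|\mathcal Q(S)|\le Ns^p$ for $s\ge1$. Put $\mathcal Q(\emptyset)=\{\mathbb R^n\}$.

For $s\ge1$ and $a\in\Phi$, choose a median $\theta_a$ among the numbers $a\cdot z$, $z\in S$, such that $\theta_{-a}=-\theta_a$. Let $q_i(a)$ be the fraction of points $z\in S$ with $a\cdot z>\theta_a+2i$. Then $q_0(a)\le1/2$.

*Case 1:* There are $a\in\Phi$ and $1\le i\le d$ with $q_i(a)>0$ and $q_i(a)\ge q_{i-1}(a)^p$. Define
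$$H^+=\{x:a\cdot x\ge\theta_a+2i-1\},\qquad S^+=\{z\in S:a\cdot z>\theta_a+2i-2\},$$
$$H^-=\{x:a\cdot x\le\theta_a+2i-1\},\qquad S^-=\{z\in S:a\cdot z\le\theta_a+2i\}.$$
Both $S^+$ and $S^-$ are nonempty proper subsets of $S$. Every point of $S\setminus S^\pm$ has distance at least 1 from $H^\pm$. Hence the sets $H^\pm\cap Q$ with $Q\in\mathcal Q(S^\pm)$ form an $\alpha$-free cover. Their number is at most
$$Ns^p\big(q_{i-1}(a)^p+(1-q_i(a))^p\big)\le Ns^p .$$

*Case 2:* Otherwise $q_i(a)\le q_{i-1}(a)^p$ for all $a$ and $1\le i\le d$. Thus $q_d(a)\le2^{-p^d}<1/\nu$. Define
$$H_a=\{x:a\cdot x\ge\theta_a+2d+1\},\qquad S_a=\{z\in S:a\cdot z>\theta_a+2d\}.$$
If $\nu=m$, all $S_a$ are empty. If $\nu=N$, each has fewer than $s/N$ elements. In both cases $\sum_a|S_a|\le s-1$.

So some $z_0\in S$ lies in no $S_a$. Since $z_0\notin S_{-a}$, we have $a\cdot z_0\ge\theta_a-2d$ for all $a$. Consequently every $y$ with $\|y-z_0\|\ge4d+1$ lies in some $H_a$. Every point of $S\setminus S_a$ has distance at least 1 from $H_a$. Hence the sets $H_a\cap Q$ with $a\in\Phi$ and $Q\in\mathcal Q(S_a)$ form an $\alpha$-free cover. Their number is at most
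$$N+N\sum_a|S_a|^p\le N+N(s-1)^p\le Ns^p .$$

The recursion has depth at most $m$ and adds one inequality per step. This gives the remaining claims. □

The argument also says something about an arbitrary norm, with $\nu=m$. If $S$ has diameter greater than $4d$, Case 1 applies to a norming functional of a diametral pair or to its negative. Otherwise a single ball of radius $4d+1$ around a point of $S$ contains all the forbidden balls. So (ROL) with $m$ balls reduces, with factor $\alpha$, to at most $m^p$ exact problems with one ball and linear side constraints.

## 3. Solution for unions of balls in $\mathbb R^n$

We insert free covers into the iterative procedure of [19].

ALGORITHM for solving (RANK).

**Input:** $P,f,\Phi,r,m,p$

**Output:** $x^1,\dots,x^{m'}$

0. Set $S=\emptyset$ and $k=1$.
1. Compute the cover $\mathcal Q$ of Theorem 1 for $(S,r)$.
2. For every $Q\in\mathcal Q$, minimize $f$ over $P\cap Q$ by linear programming. If all these programs are infeasible, stop.
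3. Output the best solution found as $x^k$, and add it to $S$.
4. If $k=m$, stop. Otherwise increase $k$ by one and go to Step 1.

THEOREM 2. *With $\alpha$ from (1), (ROL) can be solved with factor $\alpha$ and (RANK) with factor $2\alpha$, in time $m^p(p\sigma)^{O(1)}$.*

*Proof.* By Definition 1, Steps 1 and 2 solve (ROL) with factor $\alpha$. In particular the points $x^k$ have pairwise distances at least $r$.

Let $y^1,\dots,y^k\in P$ have pairwise distances at least $2\alpha r$. An open ball of radius $\alpha r$ contains at most one of them. As long as $|S|<k$, some $y^l$ therefore satisfies $\operatorname{dist}(y^l,S)\ge\alpha r$ and is feasible for a program in Step 2. Thus $x^k$ is produced, and $f(x^k)\le\max_lf(y^l)$.

At most $Nm^{p+1}$ linear programs are solved. Their coefficient rows come from the input. Their right-hand sides are input numbers or have the form $a\cdot x^l+jr$ with an integer $|j|\le2d+1$. We take basic optimal solutions. By Cramer's rule, each round increases the lengths of a common denominator and of the numerators by an additive polynomial term. So all numbers have polynomial length. □

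THEOREM 3. *(DIS), (CEN) and (OBN) can be solved in time $m^p(p\sigma)^{O(1)}$ with factor*
$$4\alpha\le16\,\frac{\log\log\min\{m,N\}}{\log p}+20 .$$

*Proof.* The diameter $L$ of $P$ is found by $N$ linear programs, and we may assume $L>0$. A diametral segment contains $m+1$ points with pairwise distances at least $L/m$.

For (DIS), run the algorithm with $f=0$ and $r=2L,L,L/2,\dots$ until it produces $m$ points. The first run fails, and a run succeeds once $2\alpha r\le L/m$. Let $r$ be the first successful value. The run with $2r$ shows that $P$ is covered by fewer than $m$ open balls of radius $2\alpha r$. Hence the optimum is less than $4\alpha r$.

For (CEN), proceed in the same way, but ask for $m+1$ points. Covers are still needed only for $|S|\le m$. The run with $2r$ gives at most $m$ centers with radius $2\alpha r$. The run with $r$ shows that the optimal radius is at least $r/2$.

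For (OBN), fix $z\in S$ and start with $r=2\max_{x\in P}\|x-z\|$. Halve $r$ until (ROL) returns a point. The optimum is at least $L/(2m)$, so polynomially many halvings suffice. The point returned has value at least $r$, and the preceding failure shows that the optimum is less than $2\alpha r$. □

Taking $p=\max\{2,\lceil(\log m)^{16/(\beta-20)}\rceil\}$ gives the following.

COROLLARY. *For every constant $\beta>20$, all five problems can be solved with factor $\beta$ in time $m^{(\log m)^{16/(\beta-20)}}\sigma^{O(1)}$.*

## 4. Lower bounds from forests

From now on the norm is $l_\infty$. Let $D\ge5$ be an integer and let $|S|<m$. We call a compact convex set $K$

- *thin* if $\operatorname{dist}(x,S)\le2$ for all $x\in K$, and
- *wide* if it contains $m+1$ points with pairwise distances at least $D+1$.

LEMMA 1. *A solution of any of the five problems on $K$ with factor $\beta\le(D+1)/6$ distinguishes thin sets from wide sets.*

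*Proof.* For a thin set, the values of (DIS), (CEN) and (OBN) are at most $4$, $2$ and $2$. For a wide set they are at least $D+1$, $(D+1)/2$ and $(D+1)/2$. This settles these three problems. For the other two take $f=0$. With $r=3$, (ROL) must return a point for a wide set and cannot do so for a thin set. With $r=5$, (RANK) must return $m$ points for a wide set and cannot do so for a thin set. □

We now introduce the coordinates in which the hard instances are built. Let $b\ge8$, $T$ and $g$ be positive integers with
$$\lceil\log T\rceil+\lceil\log(D+1)\rceil\le g, \tag{2}$$
and put $g_t=gb^t$.

DEFINITION 2. The *forest* consists of $T$ disjoint rooted trees. In each tree, the *nodes* of level $t\in\{0,\dots,D\}$ are the binary strings of length $g_t$, and ancestors are prefixes. The root, which is the empty string, is not counted as a node. The length of a node $v$ is denoted by $|v|$. The nodes of level $D$ are the leaves.

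A *flow* $\mu$ assigns nonnegative masses to the leaves, with total at most 1 in each tree. The mass $\mu(v)$ of a node is the total mass of the leaves descending from it. The *profile* $x(\mu)$ has one coordinate for each leaf $\ell$, namely
$$x(\mu)_\ell=\sum_{t=0}^D\mu(\ell_t),$$
where $\ell_t$ is the prefix of $\ell$ at level $t$.

A flow is *pure* if each tree has a leaf of mass 1. A flow is *$\Lambda$-sparse* if, for every $u\in\{1,\dots,D\}$ and every set $U$ of nodes which lie in distinct trees and have masses greater than $2^{-u}$,
$$\sum_{v\in U}|v|\le4^u\Lambda. \tag{3}$$

The map $\mu\mapsto x(\mu)$ is linear.

LEMMA 2. *If two pure flows use different nodes of level 0 in some tree, their profiles have distance $D+1$.*

*Proof.* At the leaf chosen by the first flow in that tree, the two profiles equal $D+1$ and $0$. All coordinates lie in $[0,D+1]$. □

The next lemma is the source of the gap. Naming a node of level $t$ takes $g_t$ bits. Forgetting this level changes a profile by at most 1, and leaves only $g_t/b$ bits to be recorded. We need this saving for fractional flows, with an error which does not grow with $D$.

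LEMMA 3. *There is a set $S$ of fewer than $2^{32\Lambda/b+1}$ points such that $\operatorname{dist}(x(\mu),S)\le2$ for every $\Lambda$-sparse flow $\mu$. It can be listed in time polynomial in $2^{\Lambda/b}$ and the size of the forest.*

*Proof.* Let $\mu$ be $\Lambda$-sparse. For tree $i$, let $\tau_i$ be the largest integer $\tau\ge0$ such that, for some $u\ge1$, a node of level $\tau+u$ has mass greater than $2^{-u}$. Call the tree *active* if there is such a $\tau$. Otherwise put $\tau_i=-1$.

In each active tree choose a witness $v_i$ of level $\tau_i+u_i$. Then $g_{\tau_i}=b^{-u_i}|v_i|$. Applying (3) separately for each value of $u_i$ gives
$$\sum_{i\text{ active}}g_{\tau_i}\le\sum_{u\ge1}(4/b)^u\Lambda\le\frac{8\Lambda}{b}. \tag{4}$$

Define a function $\tilde\mu$ on the nodes of tree $i$ as follows. On levels greater than $\tau_i$ it is zero. On level $\tau_i-u$, where $0\le u\le\tau_i$, it is $\mu$ rounded down to a multiple of $2^{-u}$. Put $\tilde x_\ell=\sum_t\tilde\mu(\ell_t)$.

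By the maximality of $\tau_i$, all nodes of level $\tau_i+1+u$ have mass at most $2^{-u}$; for $u=0$ this is trivial. So the levels greater than $\tau_i$ contribute at most 2 to any coordinate. The rounding errors along a path also add up to at most 2. Hence
$$0\le x(\mu)_\ell-\tilde x_\ell\le4\quad\text{for all }\ell ,$$
and $x(\mu)$ is within distance 2 of $\tilde x+(2,\dots,2)$.

It remains to encode $\tilde\mu$. For each active tree we first write $i$ and $\tau_i$, which takes at most $g\le g_{\tau_i}$ bits by (2). The masses on one level of a tree add up to at most 1. Thus $\tilde\mu$ on level $\tau_i-u$ is described by a list of $2^u$ entries, each a node or a blank, with repetitions allowed. These lists take
$$\sum_{u=0}^{\tau_i}2^u(g_{\tau_i-u}+1)\le2g_{\tau_i}\sum_{u\ge0}(2/b)^u\le3g_{\tau_i}$$
bits. By (4) the whole code has at most $32\Lambda/b$ bits. Let $S$ consist of the points $\tilde x+(2,\dots,2)$ obtained by decoding all well-formed strings of at most this length. □

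This already shows that Theorem 1 cannot be substantially improved by other convex pieces, or by choosing them adaptively.

A *convex query* to a compact convex set $K\subseteq\mathbb R^n$ specifies a convex function $\varphi:\mathbb R^n\to\mathbb R$ and a closed convex set $C$. The answer is a minimizer of $\varphi$ on $K\cap C$, or the statement that this set is empty. An algorithm must work for every valid choice of answers. The algorithms of Section 3 use $P$ only through such queries.

THEOREM 4. *Let $b\ge128$ and $D\ge5$ be integers, and let $m=2^{33b^{2D+1}}$, so that $D+1\ge\log\log m/(2\log b)$. There are $n\le m$ and $S\subseteq\mathbb R^n$ with $|S|<m$ such that the following hold in the $l_\infty$ norm.*

(a) *Every $\frac{D+1}{6}$-free cover for $(S,3)$ has at least $\frac12m^{b/33}$ members.*

(b) *A randomized algorithm which accesses $K$ only by convex queries, and distinguishes thin from wide sets with probability at least $2/3$, needs more than $m^{b/33-2}$ queries in the worst case.*

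*Proof.* Take $g=T=b^{D+1}$ and $q=gT$. Then (2) holds, $g_D=q/b$ and $2^q=m^{b/33}$. The number of leaves is $n=T2^{q/b}\le m$. Let $S$ be the set of Lemma 3 for $\Lambda=q$; then $|S|<m$.

Consider the flows whose restriction $\mu_i$ to each tree $i$ is a probability distribution, and which satisfy
$$\sum_{i=1}^T\big(g_D-H(\mu_i)\big)\le q, \tag{5}$$
where $H$ is the Shannon entropy. All summands are nonnegative. The profiles of these flows form a compact convex set $K_0$.

We claim that $K_0$ is thin. Let a node $v$ of tree $i$ have mass $\lambda>2^{-u}$, where $1\le u\le D$. Then
$$H(\mu_i)\le1+\lambda(g_D-|v|)+(1-\lambda)g_D .$$
Since $|v|\ge g\ge2^{D+1}$, this gives $g_D-H(\mu_i)\ge\lambda|v|-1\ge2^{-u-1}|v|$. By (5), the sum in (3) is at most $2^{u+1}q\le4^uq$. The claim follows from Lemma 3.

Let $Y$ be the profile of a uniformly random pure flow. Then
$$\Pr[Y\in E]<2^{-q}\quad\text{for every convex set }E\text{ disjoint from }K_0. \tag{6}$$
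To see this, suppose that the probability is at least $2^{-q}$. Conditioned on $Y\in E$, the tuple of chosen leaves has entropy at least $Tg_D-q$. By subadditivity of entropy, its marginals satisfy (5). So the conditional mean of $Y$ lies in $K_0$. It also lies in $E$ by convexity, which is a contradiction.

ad (a) By Lemma 2, an open ball of radius $(D+1)/2$ contains $Y$ with probability at most $2^{-gT}=2^{-q}$. Thus $\operatorname{dist}(Y,S)\ge(D+1)/2$ with probability at least $1-m2^{-q}\ge1/2$. Every member of the cover is disjoint from $K_0$. By (6) there are at least $2^{q-1}$ members.

ad (b) Let $Y_0,\dots,Y_m$ be independent copies of $Y$, and put
$$K_1=\operatorname{conv}(K_0\cup\{Y_0,\dots,Y_m\}).$$
By Lemma 2, $K_1$ is wide except with probability at most $m^22^{-q}\le1/12$. Fix an oracle for $K_0$. Let the oracle for $K_1$ give the same answer whenever that answer is valid for $K_1$.

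Fix the random choices of an algorithm with at most $m^{b/33-2}$ queries, and run it on $K_0$. For a query $(\varphi,C)$ with answer $z$, let $E=\{x\in C:\varphi(x)<\varphi(z)\}$. If the answer is "empty", let $E=C$. In both cases $E$ is convex and disjoint from $K_0$.

Two disjoint convex sets are always contained in two complementary convex sets [16]. So there is a convex set $E'\supseteq E$ whose complement is convex and contains $K_0$. If no $Y_j$ lies in $E'$, then $K_1$ misses $E$, and the answer is valid for $K_1$. By (6), the runs on $K_0$ and $K_1$ therefore differ with probability at most
$$m^{b/33-2}(m+1)2^{-q}\le1/12 .$$
Hence the algorithm calls $K_1$ thin with probability at least $2/3-1/12$. Correctness allows at most $1/3+1/12$, which is a contradiction. □

By Lemma 1, no algorithm with polynomially many convex queries, in $m$ and $n$, achieves a factor $o(\log\log m)$ for any of the five problems.

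## 5. Extension to explicit linear programs

We now replace the entropy condition (5) by linear inequalities, which force sparsity whenever a given formula is far from satisfiable.

Fix $0<\varepsilon<1$ and a positive integer $\Delta$. An instance of *gap-3SAT* has $M$ clauses of at most three literals, and each variable occurs in at most $\Delta$ clauses. One has to distinguish satisfiable formulas from *$\varepsilon$-far* formulas, in which every assignment violates at least $\varepsilon M$ clauses. We use the following two statements.

- **Gap-ETH** [8, 18] asserts that, for some $\varepsilon$, $\Delta$ and $c_0>0$, gap-3SAT cannot be solved in time $O(2^{c_0M})$. The bound on occurrences is obtained from the usual formulation with linearly many clauses by the linear-size reduction in [20].
- The weaker **Exponential Time Hypothesis (ETH)** asserts that, for some $c>0$, 3SAT on $n$ variables cannot be solved in time $O(2^{cn})$. By sparsification [14], the quasilinear PCP theorem [7] and [20], it implies the following: for some $\varepsilon$, $\Delta$ and $a>0$, gap-3SAT cannot be solved in time $O(2^{M/\log^aM})$.

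All constants in the construction depend only on $\varepsilon$ and $\Delta$. Put
$$\eta=\varepsilon/48,\qquad W_0=32/\varepsilon,\qquad \gamma=1/\lceil144\Delta^2/\varepsilon\rceil .$$
Let $b\ge b_0$ be a power of two, where $b_0$ is a sufficiently large constant. Let $D\ge5$ satisfy $b^{16D}\le M$, and put
$$T=b^{2D}\le M^{1/8},\qquad \delta_t=b^t/T\quad(0\le t\le D).$$

Nodes of the forest will represent partial assignments. Conflict graphs of partial assignments go back to [11]. Their combination with sampled sets of clauses appears in [5], and with majority decoding in [9]. Here the samples are nested, and all levels must be controlled at once.

LEMMA 4. *In time polynomial in $M$ one can find sets of clauses $G_{i,0}\subseteq\dots\subseteq G_{i,D}$, for $1\le i\le T$, with the following properties. Let $V_{i,t}$ be the set of variables occurring in $G_{i,t}$. Then, for all $i\ne j$ and all $t,t'$,*

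1. $(1-\eta)\delta_tM\le|G_{i,t}|\le(1+\eta)\delta_tM$,
2. $|G_{i,t}\cap G_{j,t'}|\le(1+\eta)\delta_t\delta_{t'}M$,
3. $|V_{i,t}\cap V_{j,t'}|\le4\Delta\,\delta_t\delta_{t'}M$.

*Proof.* For each clause $c$ and each $i$, let $\xi(c,i)$ be uniform on $\{1,\dots,T\}$, and let these variables be 4-wise independent. Polynomials of degree at most 3 over a field of characteristic 2 and order between $MT$ and $2MT$ provide a sample space of polynomial size. Put $c\in G_{i,t}$ if $\xi(c,i)\le b^t$.

The cardinalities in 1 and 2 have means $\delta_tM$ and $\delta_t\delta_{t'}M$. The cardinality in 3 is at most the number of triples $(w,c,c')$ such that $c\in G_{i,t}$, $c'\in G_{j,t'}$, and the variable $w$ occurs in both clauses. This number has mean at most $3\Delta\delta_t\delta_{t'}M$.

Each of these counts is a sum of $O(M)$ indicators. Each indicator depends on at most two of the $\xi$, and each $\xi$ affects $O(1)$ indicators of the sum. By 4-wise independence the variance is $O(M)$. By Chebyshev's inequality, a deviation greater than $\eta M/T^2$ has probability $O(T^4/M)$.

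There are $O(T^2(D+1)^2)=O(T^3)$ counts, so the total failure probability is $O(M^{-1/8})<1$. Since $\delta_t\ge1/T$, a sample point without such a deviation satisfies 1–3. We find one by enumeration. □

We use the forest of Definition 2 with $g=2\lceil6M/T\rceil$. Then (2) holds, and
$$12\delta_tM\le g_t\le14\delta_tM,\qquad |V_{i,t}|\le6\delta_tM\le g_t/2. \tag{7}$$
Order $V_{i,D}$ so that every $V_{i,t}$ is an initial segment. A node $v$ of level $t$ in tree $i$ defines an assignment of $V_{i,t}$: the $j$th variable receives bit number $g/2+j$ of $v$. The first $g/2$ bits are not used, and the assignment of an ancestor is a restriction of that of $v$.

We write $G(v)=G_{i,t}$ and call $\delta(v)=\delta_t$ the *weight* of $v$. The node is *valid* if its assignment satisfies $G(v)$. Two nodes are *in conflict* if they give different values to some variable. For a tuple of nodes, with repetitions allowed, let $\omega(v_1,\dots,v_k)$ be the largest number of positions whose nodes are pairwise without conflict.

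Let $P$ be the polytope of all pairs $(\mu,x(\mu))$, where $\mu$ is a flow which vanishes on invalid leaves and satisfies
$$\sum_{j=1}^k\mu(v_j)\le\omega(v_1,\dots,v_k)\qquad\text{for all tuples with }k\le10\cdot4^D/\gamma. \tag{8}$$
The zero flow shows that $P\neq\emptyset$. In each of these flows, every node of positive mass is valid.

LEMMA 5. *Let the formula be $\varepsilon$-far. Let $U$ be a set of valid nodes in distinct trees, of total weight $W\ge W_0$. Then some $v\in U$ is in conflict with nodes of $U$ of total weight at least $\gamma W$.*

*Proof.* For a clause $c$, let $n_c$ be the number of $v\in U$ with $c\in G(v)$. By Lemma 4,
$$\frac1M\sum_cn_c\ge(1-\eta)W,\qquad\frac1M\sum_cn_c^2\le(1+\eta)(W+W^2).$$
Therefore $\frac1M\sum_c(n_c-W)^2\le2W+3\eta W^2$. The fraction of clauses with $n_c<W/2$ is thus at most $8/W+12\eta\le\varepsilon/2$.

Give each variable the majority value among the nodes of $U$ which assign it, breaking ties arbitrarily. This assignment violates at least $\varepsilon M/2$ clauses $c$ with $n_c\ge W/2$. For such a clause, each of the $n_c$ nodes satisfies $c$, and so differs from the majority on a variable of $c$.

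Hence $c$ contains a variable on which at least $W/6$ nodes differ from the majority. At least as many nodes agree with the majority there. There are at least $\varepsilon M/(2\Delta)$ such variables. So the number of triples $(v,v',w)$ in which $v,v'\in U$ give different values to $w$ is at least
$$\frac{\varepsilon M}{2\Delta}\cdot2\Big(\frac W6\Big)^2=\frac{\varepsilon MW^2}{36\Delta}.$$
By Lemma 4, an ordered pair $(v,v')$ occurs in at most $4\Delta\delta(v)\delta(v')M$ triples. It follows that
$$\sum_{(v,v')\text{ in conflict}}\delta(v)\delta(v')\ge\frac{\varepsilon W^2}{144\Delta^2}\ge\gamma W^2 .$$
Averaging over $v$ proves the lemma. □

The next lemma shows that the short inequalities (8) detect these conflicts. Its proof uses the container argument of Kleitman and Winston [17].

LEMMA 6. *If the formula is $\varepsilon$-far, every flow occurring in $P$ is $\Lambda$-sparse with $\Lambda=504W_0M$.*

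*Proof.* Let $s=2^u$ with $1\le u\le D$. Let $U$ be a set of nodes in distinct trees with masses greater than $1/s$. By (7) it suffices to show that their total weight $W$ is at most $36s^2W_0$. Suppose that it is larger. Put
$$\rho(v)=\delta(v)/W\quad(v\in U),\qquad \zeta=1/(36s^2),\qquad h=10s/\gamma .$$
Then $\rho$ is a probability distribution on $U$, and Lemma 5 applies to every $Z\subseteq U$ with $\rho(Z)\ge\zeta$. For each such $Z$, fix a node $v_Z\in Z$ as in that lemma.

Given a conflict-free set $I\subseteq U$, start with $Z=U$ and repeat the following step while $\rho(Z)\ge\zeta$.

- If $v_Z\notin I$, delete $v_Z$ from $Z$.
- If $v_Z\in I$, record $v_Z$ and delete from $Z$ all nodes in conflict with it.

Each step deletes at least one node. The final set $Z(I)$ contains $I$ and satisfies $\rho(Z(I))<\zeta$. Each recording step multiplies $\rho(Z)$ by at most $1-\gamma$. So the set $F\subseteq I$ of recorded nodes satisfies
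$$|F|\le1+\gamma^{-1}\ln(36s^2)\le5s/\gamma=h/2 .$$
The procedure makes the same decisions for $F$ as for $I$. Hence $I\subseteq Z(F)$.

Draw $h$ nodes independently from $\rho$. If they are conflict-free, there is a set of at most $h/2$ positions whose nodes form a conflict-free set $F$, such that all other nodes drawn lie in $Z(F)$. For a fixed set of positions this has probability at most $\zeta^{h/2}$. So the $h$ nodes are conflict-free with probability at most $2^h\zeta^{h/2}=(3s)^{-h}$.

Now draw $k=sh\le10\cdot4^D/\gamma$ nodes independently. The probability that some $h$ positions are conflict-free is at most
$$\binom{sh}{h}(3s)^{-h}\le(e/3)^h<1 .$$
Thus some tuple from $U$ has $\omega(v_1,\dots,v_k)<h$. But $\sum_j\mu(v_j)>k/s=h$, which contradicts (8). □

THEOREM 5. *For fixed $\varepsilon$ and $\Delta$ there are constants $c_1\le b_0$ with the following property. Let a gap-3SAT formula with $M$ clauses, a power of two $b\ge b_0$, and an integer $D\ge5$ with $b^{16D}\le M$ be given. In time $2^{c_1M/b}$ one can construct a polytope $P$, an integer $m=2^{\Theta(M/b)}$ and a set $S$ with $|S|<m$, of total size $\sigma\le2^{c_1M/b}$, such that*

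- *$P$ is wide if the formula is satisfiable, and*
- *$P$ is thin if the formula is $\varepsilon$-far.*

*Proof.* Let $P$ and $\Lambda$ be as above, and put $m=2^{\lceil32\Lambda/b\rceil+1}$. Let $S$ be the set of Lemma 3, extended by zeros in the coordinates of $\mu$. These coordinates lie in $[0,1]$ on $P$. So Lemmas 3 and 6 show that $P$ is thin if the formula is $\varepsilon$-far.

Suppose that the formula has a satisfying assignment. In each tree choose a leaf which represents the restriction of this assignment, with arbitrary first $g/2$ bits. The nodes of mass 1 in the resulting pure flow are valid and pairwise without conflict, so (8) holds. By Lemma 2 we obtain $2^{Tg/2}\ge2^{6M}$ points of $P$ with pairwise distances $D+1$. For large $b_0$ this number is at least $m+1$, and $P$ is wide.

By (2), the forest has at most $T(D+1)2^{g_D}\le2^{2g_D}$ nodes. For $k=10\cdot4^D/\gamma$, (7) gives
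$$kg_D\le\frac{140}{\gamma}\Big(\frac4b\Big)^DM=O(M/b).$$
So there are $2^{O(M/b)}$ inequalities (8), and each right-hand side is found by inspecting at most $2^k$ sets of positions. The set $S$ is listed in time $2^{O(M/b)}$ as well. Factors polynomial in $M$ are absorbed because $M/b\ge\sqrt M$. This determines $c_1$, and we enlarge $b_0$ if necessary. □

THEOREM 6. *The following hold for each of (ROL), (RANK), (DIS), (CEN) and (OBN), even for the $l_\infty$ norm, an explicitly given polytope and $f=0$. Factors depending on $m$ are required only for sufficiently large $m$.*

(a) *Under Gap-ETH there is $c>0$ such that, for every fixed $p\ge2$, no algorithm with running time $O(\sigma^p)$ achieves the factor $c\log\log m/\log p$.*

(b) *Under ETH there is $c>0$ such that no polynomial-time algorithm achieves the factor $c\log\log m/\log\log\log m$.*

(c) *Under ETH, for every constant $\beta\ge1$, no algorithm achieves the factor $\beta$ in time $O\big(\sigma^{(\log\sigma)^{1/(200\beta)}}\big)$.*

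*Proof.* By Lemma 1 and Theorem 5, an algorithm with factor at most $(D+1)/6$ decides gap-3SAT. We may assume that $M$ is large. Note that $m\le\sigma\le2^M$. In (a) and (b) we take $D=\lfloor\log M/(16\log b)\rfloor$, so that
$$\frac{D+1}{6}>\frac{\log M}{96\log b}\ge\frac{\log\log m}{96\log b}. \tag{9}$$

ad (a) Let $b$ be the least power of two with $b\ge\max\{b_0,pc_1/c_0\}$. Then $\log b=O(\log p)$, with a constant independent of $p$. By (9), an algorithm as in (a) with sufficiently small $c$ decides gap-3SAT in time $O(2^{pc_1M/b})=O(2^{c_0M})$. This contradicts Gap-ETH.

ad (b) Let $b$ be the least power of two with $b\ge\log^{a+1}M$. Then $\log\log m\sim\log M$ and $\log b=O(\log\log\log m)$. By (9), an algorithm as in (b) with sufficiently small $c$ decides gap-3SAT in time $2^{O(M/\log^{a+1}M)}$. This contradicts ETH.

ad (c) Take $D=\lceil6\beta\rceil\le7\beta$, and let $b$ be the largest power of two with $b^{16D}\le M$. Then $b\ge\frac12M^{1/(112\beta)}$. The logarithm of the total running time would be
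$$O\big(M^{1-1/(112\beta)+1/(200\beta)}\big)=o(M/\log^aM),$$
which again contradicts ETH. □

The reduction is deterministic. The same statements therefore hold for randomized algorithms under the randomized versions of the hypotheses. Together with Theorems 2 and 3 we obtain the announced threshold.

COROLLARY. *For polyhedral norms given by their facets and every fixed $\epsilon>0$, each of the five problems can be solved with factor $\epsilon\log\log m+20$ in time polynomial in $m$ and the input length. Under Gap-ETH, none of them can be solved in such time with factor $o(\log\log m)$.*

## 6. Conclusions

For polyhedral norms given by their facets, the iterative method of Nickel and Schöbel for dissimilar solutions can be carried out in polynomial time in arbitrary dimension, at the price of a factor $O(\log\log m)$ in the distance. The order of this price is optimal under Gap-ETH. It is optimal unconditionally for methods based on convex queries. Every constant factor above 20 can be reached in quasi-polynomial time, while under ETH no constant factor can be reached in polynomial time.

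Under ETH alone, a factor $\log\log\log m$ remains between our upper and lower bounds for polynomial time. We have not tried to optimize the constants. For other norms, Section 2 reduces many forbidden balls to one with the same doubly logarithmic loss. Whether that loss can be avoided for the Euclidean norm is left open.

## References

1. Andoni, A., Croitoru, D. and Pătraşcu, M. (2008). Hardness of nearest neighbor under L-infinity, *Proc. 49th FOCS*, 424–433.
2. Baur, C. and Fekete, S.P. (2001). Approximation of geometric dispersion problems, *Algorithmica* 30: 451–470.
3. Bodlaender, H.L., Gritzmann, P., Klee, V. and van Leeuwen, J. (1990). Computational complexity of norm-maximization, *Combinatorica* 10: 203–225.
4. Brill, E.D., Chang, S.-Y. and Hopkins, L.D. (1982). Modeling to generate alternatives: the HSJ approach and an illustration using a problem in land use planning, *Management Science* 28: 221–235.
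5. Chalermsook, P., Cygan, M., Kortsarz, G., Laekhanukit, B., Manurangsi, P., Nanongkai, D. and Trevisan, L. (2017). From Gap-ETH to FPT-inapproximability: clique, dominating set, and more, *Proc. 58th FOCS*, 743–754.
6. Dadush, D. (2013). A deterministic polynomial space construction for eps-nets under any norm, arXiv:1311.6671.
7. Dinur, I. (2007). The PCP theorem by gap amplification, *Journal of the ACM* 54(3): Article 12.
8. Dinur, I. (2016). Mildly exponential reduction from gap 3SAT to polynomial-gap label-cover, ECCC Report TR16-128.
9. Dinur, I. and Manurangsi, P. (2018). ETH-hardness of approximating 2-CSPs and directed Steiner network, *Proc. 9th ITCS*.
10. Engelhardt, F. and Büsing, C. (2026). Diversity of solutions in mathematical optimisation, arXiv:2612.05578.
11. Feige, U., Goldwasser, S., Lovász, L., Safra, S. and Szegedy, M. (1996). Interactive proofs and the hardness of approximating cliques, *Journal of the ACM* 43: 268–292.
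12. Gálvez, W., Goswami, M., Merino, A., Park, G., Tsai, M.-T. and Verdugo, V. (2025). A framework for the design of efficient diversification algorithms for packing and covering problems, arXiv:2501.12261.
13. Gonzalez, T.F. (1985). Clustering to minimize the maximum intercluster distance, *Theoretical Computer Science* 38: 293–306.
14. Impagliazzo, R., Paturi, R. and Zane, F. (2001). Which problems have strongly exponential complexity?, *Journal of Computer and System Sciences* 63: 512–530.
15. Indyk, P. (2001). On approximate nearest neighbors under $l_\infty$ norm, *Journal of Computer and System Sciences* 63: 627–638.
16. Kakutani, S. (1937). Ein Beweis des Satzes von M. Eidelheit über konvexe Mengen, *Proceedings of the Imperial Academy* 13: 93–94.
17. Kleitman, D.J. and Winston, K.J. (1982). On the number of graphs without 4-cycles, *Discrete Mathematics* 41: 167–172.
18. Manurangsi, P. and Raghavendra, P. (2017). A birthday repetition theorem and complexity of approximating dense CSPs, *Proc. 44th ICALP*.
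19. Nickel, S. and Schöbel, A. (1999). A geometric approach to global optimization, *Journal of Global Optimization* 15: 109–126.
20. Papadimitriou, C.H. and Yannakakis, M. (1991). Optimization, approximation, and complexity classes, *Journal of Computer and System Sciences* 43: 425–440.
21. Ravi, S.S., Rosenkrantz, D.J. and Tayi, G.K. (1994). Heuristic and special case algorithms for dispersion problems, *Operations Research* 42: 299–310.
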